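# A Short Proof of What Counterfactuals Can Be Tested

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser and Pearl showed that the probability of a counterfactual can be computed from experiments exactly when no C-component of its counterfactual graph gives one variable two values. We give a short proof of this theorem. A single pair of models, built directly on the given causal diagram, agrees on every experiment, although the counterfactual is possible in one model and impossible in the other. The same construction gives an exact criterion for conditional counterfactuals. Completeness of the algorithms **ID\*** and **IDC\*** follows, the latter after two necessary clarifications of its definition.

## 1 Introduction

A clinical trial can tell us how many patients recover with a drug, and how many recover without it. It does not display the patients who would recover in both cases, since each patient receives only one treatment. Still, some questions that span several hypothetical worlds can be answered from trials, provided we know enough about which variables influence which.

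The boundary was drawn in [Shpitser & Pearl, 2007], [Shpitser & Pearl, 2008]. That work gives the algorithms **ID\*** and **IDC\***, for unconditional and conditional queries. Its main result (Theorems 3–5 of the 2007 paper) is that they fail only on queries which experiments do not determine. The proof starts from counterexamples in two special graphs, one taken from [Avin, Shpitser, & Pearl, 2005]. It carries them to general graphs through a contraction lemma, a downward extension lemma and an induction over forests. Conditional queries require a further case analysis along back-door paths.

Later work has treated other queries and other kinds of input [Malinsky, Shpitser, & Richardson, 2019], [Correa, Lee, & Bareinboim, 2021], [Raghavan & Bareinboim, 2026], [Park & Lee, 2026]. The closest to ours is that of Correa et al., which replaces the counterfactual graph by *counterfactual factors*. It too proceeds in stages: an inconsistent factor is not identifiable, and this property survives multiplication, summation and conditioning. Objections to the conditioning step, and to the lack of positivity in the counterexamples, were raised in [Kivva, Etesami, & Kiyavash, 2023].

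In this paper, we avoid transporting counterexamples altogether. We give each unobserved node of the counterfactual graph a value of its own, and we add an error value which every variable passes on to its children. The query can then hold in only one way, and a few coins on one bidirected path suffice to rule that way out. For unconditional queries the whole completeness argument consists of Lemmas 3 and 4 and the short proof of Theorem 1. We assume no earlier identification result.

Several ingredients are borrowed. Parity along a bidirected path, and small noise for positivity, appear in Lemma 8 of [Shpitser & Pearl, 2007]. Our equations and conflicts are a form of the counterfactual factors and inconsistent factors of Correa et al., and the factorization in Lemma 2 goes back to [Tian & Pearl, 2002]. Our blocks are akin to the ancestral components of Correa et al. and to the cancelling factors of [Tian, 2004]. Using the unknowns of a query as values is the canonical database method of [Chandra & Merlin, 1977].

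## 2 Notation and Definitions

Fix an acyclic causal diagram $G$ on observable variables $\mathbf V$. A model inducing $G$ [Pearl, 2000] has mutually independent exogenous variables $\mathbf U$. It computes each $V\in\mathbf V$ as a function of its parents $Pa(V)$ and of some exogenous variables. Two functions may share an exogenous argument only if a bidirected edge joins their variables. A function need not depend on all its arguments.

A *table* $T$ lists, for each $V$, a function $T_V$ from values of $Pa(V)$ to values of $V$. Each value of $\mathbf U$ determines a table, so a model produces a random table. The event $y_{\mathbf x}$ holds in $T$ if setting $\mathbf X=\mathbf x$ and computing the other variables from $T$ gives $Y=y$. For a conjunction $\gamma$ of such events, $P(\gamma)$ is the probability that all of them hold. We write $P_{\mathbf x}$ for the distribution under $do(\mathbf x)$, and $P_*$ for the family of all $P_{\mathbf x}$.

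**Definition 1 (identifiability)** *$P(\gamma|\delta)$ is identifiable if it has the same value in any two models which induce $G$, agree on $P_*$, and have $P(\delta)>0$. For unconditional queries, $\delta$ is empty.*

Domains may be any finite sets containing the values named in the query. This convention is used in the original proof, which enlarges domains, and is explicit in [Park & Lee, 2026]. The theorem needs it: if $X$ is known to be binary, then $P(y_x,x')=P_x(y)-P(x,y)$ in every graph.

## 3 The Counterfactual Graph as a System of Equations

It is convenient to write each node of a counterfactual graph as an equation. A *label* of a variable is either a *constant*, that is, one of its values, or a *symbol*, which stands for an unknown value of that variable. An *equation* for $V$ has the form $V(\mathbf a)=\ell$. Here $\ell$ is a label of $V$, and the *arguments* $\mathbf a$ consist of one label for each parent of $V$.

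**Definition 2 (system)** *A system is a finite set of equations with distinct left sides, in which every symbol is the right side of exactly one equation and an argument of at least one.*

A *solution* of a system $E$ in a table $T$ is an assignment $h$ of values to symbols such that $T_V(h(\mathbf a))=h(\ell)$ for every equation of $E$. All assignments and substitutions leave constants unchanged. There is at most one solution, since the equations determine the symbols in topological order. We write $P(E)$ for the probability that a solution exists.

---

function **make-eq**$(G,\gamma)$
INPUT: $G$ a causal diagram, $\gamma=y^1_{\mathbf x^1}\wedge\dots\wedge y^k_{\mathbf x^k}$
OUTPUT: a system $E_\gamma$, or **INCONSISTENT**

1. For each $i$ with $Y^i\in\mathbf X^i$, delete event $i$ if $\mathbf x^i$ sets $Y^i$ to $y^i$, and otherwise return **INCONSISTENT**.
2. For each remaining $i$, label $\mathbf X^i$ by $\mathbf x^i$ in "world $i$". Let $\mathbf A^i$ consist of $Y^i$ and its ancestors in $G\setminus\mathbf X^i$.
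3. For each $V$ in topological order, group the worlds $i$ with $V\in\mathbf A^i$ by the labels $\mathbf a$ they give to $Pa(V)$. For each group:
   - if it contains a world $i$ with $Y^i=V$, let $\ell=y^i$, and return **INCONSISTENT** if two such worlds disagree;
   - if it contains no such world, let $\ell$ be a new symbol;
   - label $V$ by $\ell$ in all worlds of the group, and add $V(\mathbf a)=\ell$ to $E_\gamma$.

Figure 1: The system of a conjunction.

---

Figure 1 turns a conjunction into a system. Every new symbol does occur as an argument, because every member of $\mathbf A^i$ other than $Y^i$ has a child in $\mathbf A^i$. We call $\gamma$ *consistent* if a system is returned.

This is the **make-cg** procedure of Shpitser and Pearl in different notation. That procedure merges two copies of a variable when their corresponding parents are shared or have equal values, which means that they have equal labels. The equations are thus the non-fixed nodes of the counterfactual graph. A node is observed if its right side is a constant. An unobserved node has arrows to the equations in which its symbol is an argument. A constant argument is supplied by a fixed or observed parent.

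**Lemma 1** *If $\gamma$ is inconsistent, it holds in no table. Otherwise, $\gamma$ holds in $T$ if and only if $E_\gamma$ has a solution in $T$. The solution sends the label of $V$ in world $i$ to the value of $V$ under $do(\mathbf x^i)$.*

*Proof:* Step 1 handles events which are always true or always false. Suppose $\gamma$ holds in $T$, and follow step 3. By induction, the worlds of a group give the same values to $Pa(V)$, hence the same value to $V$. If the group has a world with $Y^i=V$, this value is $y^i$, so no disagreement occurs. If not, assign this value to the new symbol. This builds a solution. Conversely, given a solution $h$, the same induction shows that a variable labelled $\ell$ in world $i$ takes the value $h(\ell)$ under $do(\mathbf x^i)$. In particular, $Y^i$ takes the value $y^i$. □

## 4 Identification of Counterfactual Queries

Two equations of a system lie in the same *C-component* if their variables are equal, or are joined by a bidirected path through variables that have equations in the system.

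**Definition 3 (conflict)** *A C-component has a conflict if two distinct labels of one variable occur in it, as arguments or as right sides.*

For example, take $X\to W\to Y$ and $\gamma=y_x\wedge y'_{x'}$. The system is
$$W(x)=s,\qquad W(x')=t,\qquad Y(s)=y,\qquad Y(t)=y',$$
where $s,t$ are symbols. Both of its C-components have conflicts.

In a C-component $S$ without conflict, no variable has two equations, since their arguments would differ. Let $\mathbf r_S$ be the right sides of $S$. Let $\mathbf a_S$ be the labels that $S$ gives to those parents which have no equation in $S$.

**Lemma 2** *If $E$ has no conflict, then*
$$P(E)=\sum_h\prod_S P_{h(\mathbf a_S)}\big(h(\mathbf r_S)\big),\tag{1}$$
*where $h$ ranges over assignments of values to symbols, and $S$ over the C-components of $E$.*

*Proof:* Solutions are unique, so the events "$h$ is a solution" are disjoint. Fix $h$. Distinct C-components depend on disjoint sets of exogenous variables, so they are satisfied independently. By induction in topological order, the equations of $S$ hold exactly when $do(h(\mathbf a_S))$ gives their variables the values $h(\mathbf r_S)$. □

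The algorithm **ID\*** carries out this computation. It builds the counterfactual graph, sums over the unobserved nodes, and treats each C-component with its outside parents fixed. Its only failure, on line 8, is the discovery of a conflict. Here summation indices count as values, and redundant subscripts are dropped as in the original worked example (see also [Tikka, 2022]).

In a conditional query, conflicts may cancel. Join two C-components of $E$ when they share a symbol, and call the resulting connected classes of equations *blocks*. Any union of blocks is a system. The *core* $E^\circ$ is the union of the blocks that contain a conflict. Distinct blocks share neither symbols nor exogenous variables, so
$$P(E)=P(E^\circ)\,P(E\setminus E^\circ),\tag{2}$$
and the last factor is identified by (1). If $E_{\gamma\wedge\delta}$ and $E_\delta$ have the same core, it cancels from $P(\gamma|\delta)$. We will show that this is the only way for a consistent conditional query to be identifiable.

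## 5 Completeness

We now use symbols as values. The domain of each variable will be a finite set containing all its labels in the systems under discussion, any other values named in the query, and a new *error value* $\bot$.

A table is *drawn from* a set of equations $H$ if each of its entries $T_V(\mathbf a)=\ell$ with $\ell\ne\bot$ is an equation $V(\mathbf a)=\ell$ of $H$. For a system $E$, let $T^E$ be the table whose entries are the equations of $E$, with $\bot$ everywhere else. The identity is a solution of $E$ in $T^E$.

**Lemma 3** *Let $h$ be a solution of a system $E$ in a table drawn from $H$. Then $h$ never takes the value $\bot$, and $h(E)\subseteq H$. Moreover, the only substitution of labels for symbols that maps $E$ into $E$ is the identity.*

*Proof:* Among the symbols sent to $\bot$, take one whose variable is last in topological order. It is an argument of some equation. An entry with $\bot$ among its arguments is not in $H$, so its value is $\bot$. The right side of that equation is therefore a later symbol sent to $\bot$, a contradiction. Thus $h$ uses only entries which belong to $H$. Finally, a substitution mapping $E$ into $E$ is a solution of $E$ in $T^E$, and solutions are unique. □

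Intuitively, errors cannot be hidden by summation, because each one reaches an observed node. The next lemma supplies the counterexample.

**Lemma 4 (coin lemma)** *Let $S$ be a C-component of $E$ with a conflict. There are models $M^1,M^2$ inducing $G$, all of whose tables are drawn from $E$, such that:*

*(a) the table of $M^1$ is $T^E$ with positive probability;*

*(b) no table of $M^2$ has all the equations of $S$ among its entries;*

*(c) if the functions of any set of variables are replaced, in both models alike, by fixed functions of their observable parents, the resulting models have the same distribution over $\mathbf V$.*

*In particular, taking constant functions in (c), the models agree on $P_*$.*

*Proof:* There are distinct labels $x,x'$ of a variable $X$, and equations of $S$ for variables $Y$ and $Z$, such that $x$ is an argument of the equation for $Y$ and one of the following holds:

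(i) $x'$ is an argument of the equation for $Z$, where possibly $Z=Y$;

(ii) $Z=X$, and $X$ has just one equation, whose right side is $x'$.

Indeed, if two labels of one variable both occur as arguments in $S$, we have (i). Otherwise no variable has two equations in $S$, so the conflict is between an argument and a right side, and we have (ii).

Take a simple bidirected path from $Y$ to $Z$ through variables of $S$. Put an independent fair coin on each edge, as an exogenous parent of both its ends. If $Y=Z$, give this variable one private coin. A variable $V$ outputs the value prescribed by $T^E_V$ when it is *active*, and $\bot$ otherwise. Activity is decided as follows.

- A variable outside the path is always active.
- An interior variable of the path is active when its two coins agree.
- In $M^1$, an end of the path is active when its coin is 0.
- In $M^2$ the same holds, except that an end which has $X$ as a parent, and receives the value $x$ from it, is active when its coin is 1.

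If all coins are 0, the table of $M^1$ is $T^E$. This proves (a).

In $M^2$, the chosen equation for $Y$ requires the coin of $Y$ to be 1, and the chosen equation for $Z$ requires the coin of $Z$ to be 0. Each interior variable has an equation in $S$, which requires its two coins to agree. These requirements are incompatible, which proves (b).

For (c), fix the replacements. Let $\mathbf u$ be a value of the coins, and let $\bar{\mathbf u}$ be the result of flipping them all. Compute $\mathbf V$ in four runs: in each of the two models, at $\mathbf u$ and at $\bar{\mathbf u}$. Every variable other than $Y$ and $Z$ applies the same function to its observable parents in all four runs. Neither $Y$ nor $Z$ is a proper ancestor of $X$. So $X$ has the same value in all four runs, except possibly when $X=Z$ and its function has not been replaced. In that case $X$ is always $x'$ or $\bot$. Hence $X=x$ holds in all four runs or in none.

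If it holds in none, $M^1$ at $\mathbf u$ and $M^2$ at $\mathbf u$ compute the same values. If it holds in all, every end that has not been replaced receives $x$ from $X$, so $M^1$ at $\mathbf u$ and $M^2$ at $\bar{\mathbf u}$ compute the same values. The same statements hold with $\mathbf u$ and $\bar{\mathbf u}$ exchanged. On each pair $\{\mathbf u,\bar{\mathbf u}\}$ the models therefore produce the same two outcomes, possibly in opposite order. Since the coins are fair, (c) follows. □

In the example of Section 4, the lemma gives $W$ a private coin. The pair $(W_x,W_{x'})$ is $(s,t)$ or $(\bot,\bot)$ in $M^1$, and it is $(\bot,t)$ or $(s,\bot)$ in $M^2$. The main theorem now follows.

**Theorem 1** *For consistent $\gamma$, $P(\gamma)$ is identifiable if and only if no C-component of its counterfactual graph has a conflict. In particular, ID\* is complete.*

*Proof:* If there is no conflict, use Lemmas 1 and 2. Otherwise apply Lemma 4 to $E=E_\gamma$. The two models agree on $P_*$, and $P^1(\gamma)>0$ by (a). By Lemma 3, a solution of $E$ in a table of $M^2$ would be the identity, and (b) excludes this. So $P^2(\gamma)=0$. □

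The counterexample does not depend on zero probabilities. Call a model *full* if every table has positive probability. All interventional distributions of a full model are positive.

**Lemma 5** *If two models satisfy (c), there are full models which agree on $P_*$ and whose distributions over tables are arbitrarily close to those of the given models.*

*Proof:* In both models let each variable, independently with probability $\epsilon>0$, use a uniformly random function of its observable parents in place of its own function. The new models are full. Given these choices, (c) applies to every intervention, so the new models agree on $P_*$. The probability of any event changes by at most $\epsilon|\mathbf V|$. □

We turn to conditional queries. Write $E\Rightarrow E'$ if some substitution $g$ of labels for the symbols of $E'$ has $g(E')\subseteq E$. By Lemma 3, such a $g$ is the same thing as a solution of $E'$ in $T^E$, so it is unique. The next lemma makes $E$ impossible while keeping $E'$ possible.

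**Lemma 6 (switch lemma)** *Let $E,E'$ be systems with disjoint symbols and $E\Rightarrow E'$. Suppose that*
$$\frac{P^2(E)}{P^1(E)}=\frac{P^2(E')}{P^1(E')}$$
*for every two full models on the chosen domains which agree on $P_*$. Then $E'\Rightarrow E^\circ$.*

*Proof:* Suppose not. Blocks have disjoint symbols, so $E'\Rightarrow B$ fails for some block $B$ of $E^\circ$. Take the models of Lemma 4 for $E$ and a C-component $S\subseteq B$ with a conflict.

Add independent fair *switches*, one private to each variable and one on each bidirected edge of $G$. If all the switches a variable sees are 0, it is in *mode $E$* and behaves as before. If all are 1, it is in *mode $E'$* and follows $T^{E'}$. Otherwise it outputs $\bot$. Conditioning on the switches shows that (c) still holds. Setting all switches and coins to 0 shows that $P^1(E)>0$. Setting all switches to 1 shows that $P^2(E')>0$.

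We claim that $P^2(E)=0$. Let $h$ solve $E$ in a table of the second model. By Lemma 3, every variable with an equation in $E$ is in one of the two modes, and $h$ maps its equations into $E$ or into $E'$ accordingly. Let $g$ map $E'$ into $E$, and extend $g$ to fix the symbols of $E$. Then $g\circ h$ maps $E$ into $E$, so it is the identity. Now let $s$ be a symbol occurring in an equation of $E$ for $V$.

- If $V$ is in mode $E$, then $h(s)$ is a label of $E$, so $h(s)=g(h(s))=s$.
- If $V$ is in mode $E'$, then $h(s)$ is a label of $E'$, so $h(s)\ne s$.

Thus variables whose equations share a symbol have the same mode. So do variables of $E$ joined by a bidirected edge, because they share a switch. Hence all of $B$ is in one mode. In mode $E'$ we get $h(B)\subseteq E'$, contrary to the choice of $B$. In mode $E$, $h$ is the identity on $S$, contrary to (b). This proves the claim.

We now have $P^2(E)P^1(E')<P^1(E)P^2(E')$. By Lemma 5, this strict inequality also holds for two full models which agree on $P_*$, a contradiction. □

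If $\gamma\wedge\delta$ is inconsistent, $P(\gamma|\delta)$ is 0 whenever it is defined. The next theorem settles every other case.

**Theorem 2** *Let $\gamma\wedge\delta$ be consistent, and put $J=E_{\gamma\wedge\delta}$ and $K=E_\delta$. Then $P(\gamma|\delta)$ is identifiable if and only if $J^\circ$ and $K^\circ$ are equal up to renaming symbols. In that case*
$$P(\gamma|\delta)=\frac{P(J\setminus J^\circ)}{P(K\setminus K^\circ)},$$
*with numerator and denominator given by (1).*

*Proof:* By Lemma 1, $\gamma\wedge\delta$ holds in $T^J$. Hence so does $\delta$, which shows that $K$ exists and $J\Rightarrow K$. Sufficiency and the formula follow from (2).

For necessity, give $J$ and $K$ disjoint symbols, and fix domains containing the labels of both. For two full models agreeing on $P_*$, write $\rho(E)=P^2(E)/P^1(E)$. Identifiability gives $\rho(J)=\rho(K)$, and (2) gives $\rho(E)=\rho(E^\circ)$. So $\rho$ takes the same value on $J,K,J^\circ,K^\circ$, for every such pair of models. We apply Lemma 6 three times:

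- from $J\Rightarrow K$ we obtain $K\Rightarrow J^\circ$;
- from $K\Rightarrow J^\circ$ we obtain $J^\circ\Rightarrow K^\circ$;
- from $J^\circ\Rightarrow K^\circ$ we obtain $K^\circ\Rightarrow J^\circ$, since $J^\circ$ is its own core.

By Lemma 3, the substitutions between $J^\circ$ and $K^\circ$ compose to the identity in both orders. They are therefore renamings of symbols. □

Theorem 2 is itself a sound and complete procedure for conditional queries. We finish by deducing completeness of **IDC\***.

After its consistency checks, **IDC\*** works on the counterfactual graph of $\gamma\wedge\delta$. Call a node an *evidence node* if $\delta$ assigns it a value, and a *query node* if only $\gamma$ does. Line 4 looks for an evidence node which, with its outgoing arrows cut, is d-separated from the query nodes. That node becomes fixed, and unobserved nodes left without observed descendants are discarded. When line 4 no longer applies, line 5 calls **ID\*** on what remains.

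Two details of the printed algorithm must be settled, since completeness is false without either of them.

- *The d-separation is conditional on the other evidence nodes*, as in rule 2 of do-calculus, which is the stated justification of line 4. To see the need, take $X\to A\to C$, $X\to B\to D$ and $A\leftrightarrow B$. Then $P(c_x,d_{x'}|a_x,b_{x'})=P_a(c)P_b(d)$. An unconditional test removes no evidence, and line 5 fails.
- *When a merged node has a choice of parents with the same value, a fixed or evidence node is preferred to a query node.* To see the need, take $W\to A\to Y\leftarrow X$. Then $P(w|y_{w,x},y'_{w,x'})=P(w)$. If $A$ is attached to the query node $W$, no evidence is removed, and line 5 fails.

**Theorem 3** *With these conventions, IDC\* is complete.*

*Proof:* Let $P(\gamma|\delta)$ be identifiable, with $\gamma\wedge\delta$ consistent. We show that line 5 does not fail. By Theorem 2 and uniqueness, the substitution from $K$ into $J$ renames $K^\circ$ as $J^\circ$. By Lemma 1 applied to $T^J$, it sends the labels in each world of $\delta$ to the labels in the same world of $\gamma\wedge\delta$. So every equation of $J^\circ$ arises in a world where $\delta$ alone supplies all its constants. Therefore every observed node of $J^\circ$ is an evidence node. By the second convention, every parent supplying a constant to $J^\circ$ is a fixed or evidence node.

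Consider a path from an evidence node of $J^\circ$, with its outgoing arrows cut, to a query node. The path must leave $J^\circ$. Shared exogenous parents and arrows out of unobserved nodes only connect nodes of one block. So the path uses an arrow whose tail is a fixed or evidence node. This tail is neither end of the path, and it is not a collider, so it blocks the path.

Line 4 only deletes nodes and arrows, so such paths stay blocked for the same reason. As long as part of $J^\circ$ remains, its last node in topological order is observed, and line 4 applies to it. Line 5 therefore receives a subsystem of $J\setminus J^\circ$, which has no conflict. □

The test of Theorem 2 is preferable to that of **IDC\***, because merging can conceal a conflict in the evidence. For $P(x|y_x,y)$ in the graph $X\to Y$, the core $J^\circ$ is empty and $K^\circ$ is not. This query is not identifiable, although line 5 meets no conflict.

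## 6 Conclusions

The characterization of testable counterfactuals rests on two observations. An error value which always reaches an observed node leaves a query only one way to hold. A conflict lets us rule that way out by a change which, in any single experiment, at most flips all the coins on a path. Adding switches to the same models settles conditional queries.

The counterexamples concern the particular values named in the query, and they can be taken strictly positive. They also exist on prescribed domains, provided each variable has a spare value for each of its symbols and one for $\bot$. Smaller domains admit additional identities, such as the one for binary treatments in Section 2, and we have not tried to characterize these.

## References

[Avin, Shpitser, & Pearl, 2005] C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. *IJCAI*.

[Chandra & Merlin, 1977] A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*.

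[Correa, Lee, & Bareinboim, 2021] J. D. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*. arXiv:2107.03190.

[Kivva, Etesami, & Kiyavash, 2023] Y. Kivva, J. Etesami, and N. Kiyavash. On identifiability of conditional causal effects. *UAI*. arXiv:2306.11755.

[Malinsky, Shpitser, & Richardson, 2019] D. Malinsky, I. Shpitser, and T. Richardson. A potential outcomes calculus for identifying conditional path-specific effects. *AISTATS*.

[Park & Lee, 2026] M. W. Park and S. Lee. Counterfactual identification under Markov equivalence. arXiv:2612.36892.

[Pearl, 2000] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

[Raghavan & Bareinboim, 2026] A. Raghavan and E. Bareinboim. Causal identification from counterfactual data: completeness and bounding results. *ICML*.

[Shpitser & Pearl, 2007] I. Shpitser and J. Pearl. What counterfactuals can be tested. *UAI*. arXiv:1206.5294.

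[Shpitser & Pearl, 2008] I. Shpitser and J. Pearl. Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research* 9:1941–1979.

[Tian, 2004] J. Tian. Identifying conditional causal effects. *UAI*. arXiv:1207.4161.

[Tian & Pearl, 2002] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*.

[Tikka, 2022] S. Tikka. Identifying counterfactual queries with the R package cfid. arXiv:2210.14745.
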